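\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fs}{\mathfrak{s}}

\begin{document}

\title{Optimality of empirical risk minimization on every trigonometric dictionary, with a linear sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study least-squares regression with uniform design on a torus, for a dictionary of $D$ trigonometric functions with arbitrary frequencies. We first show that, once $n\geq CD$, the expected proportion of eigenvalues of the empirical Gram matrix below $e^{-L}$ is at most $6e^{-cLn/D}$, for $4\le L\le 4+\ln D$. The constants depend neither on the frequencies nor on the dimension of the torus. We then deduce that the excess risk concentrates around an explicit multiple of $D/n$ throughout the range $(\ln n)^2\lesssim D=o(n)$, provided that the approximation error decays at some polynomial rate. Saumard obtained this concentration for the first $D$ Fourier functions and $D\lesssim \sqrt n/\ln n$, while matrix concentration stops at $D\approx n/\ln n$. We also get the rate $D/n$ for all $D\le cn$ when the noise has only two moments.

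Keywords: empirical risk minimization, linear aggregation, trigonometric polynomials, small-ball property, Tur\'an--Nazarov inequality.
\end{abstract}

\section{Introduction}

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of a pair $(X,Y)$ such that $\E Y^2<\infty$, and write
\[
Y=s_*(X)+\sigma(X)\varepsilon,\qquad \E[\varepsilon|X]=0,\quad \E[\varepsilon^2|X]=1 .
\]
A dictionary of $D$ functions spans a linear model $m\subset L_2(P^X)$. Empirical risk minimization (ERM) returns a minimizer $\hat s_m$ of $\sum_i(Y_i-s(X_i))^2$ over $m$. Its \emph{excess risk} is $\|\hat s_m-s_m\|_2^2$, where $s_m$ is the projection of $s_*$ onto $m$. The benchmark for this quantity is $D/n$, the optimal rate of linear aggregation \cite{Tsy}. We ask how large $n$ must be for ERM to reach it.

Lecu\'e and Mendelson \cite{LM} showed that $n\gtrsim D$ is enough under a small-ball condition with absolute constants. Oliveira \cite{Oli} and Mourtada \cite{Mou} obtained sharp bounds under assumptions of the same nature. Saumard \cite{Sau} observed that the Fourier dictionary violates the small-ball condition, and treated it by other means. For bounded data and $(\ln n)^2\lesssim D\lesssim\sqrt n/\ln n$, his main theorem states that, with probability at least $1-3n^{-\alpha}$,
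\begin{equation}\label{conc}
(1-\varepsilon_n)\frac Dn\mathcal C_m^2\le\|\hat s_m-s_m\|_2^2\le(1+\varepsilon_n)\frac Dn\mathcal C_m^2,
\qquad \mathcal C_m^2=\E\sigma^2(X)+\|s_*-s_m\|_2^2,
\end{equation}
where $\varepsilon_n$ is of order $\sqrt{\ln n/D}+D/\sqrt n$. A version for bounded convex models is given in \cite{Sau2}.

For bounded orthonormal dictionaries, matrix concentration \cite{Tro} controls the empirical Gram matrix as soon as $n\gtrsim D\ln D$. This is the basis of the risk bounds in \cite{CDL,HKZ,BCCK}, and it gives the weakest sample size requirement that we know of in the literature for general trigonometric dictionaries. Boundedness alone cannot give more. Indeed, the Walsh system spans a model of histograms, and about $D\ln D$ points are needed to visit all the cells. The proportional regime has been explored for consecutive frequencies through moments and simulations \cite{NCV,RD}.

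We prove that \emph{the logarithm can be removed for every set of frequencies, in every dimension}. One cannot expect a constant lower bound on the Gram matrix in this regime, since on the circle the sample leaves empty arcs of length about $\ln n/n$. We show instead that its small eigenvalues are too few to affect the excess risk.

The bound on the small eigenvalues is stated in Section~\ref{s2}, together with the deterministic inequality that takes the place of the small-ball condition. Section~\ref{s3} contains the risk bounds. Proofs are given in Sections~\ref{s4} and~\ref{s5}.

\section{The Gram matrix of a trigonometric dictionary}\label{s2}

Let $\T=\mathbb R/2\pi\mathbb Z$. From now on $X$ is uniform on $\T^d$, and $m$ is the space of real trigonometric polynomials with frequencies in a set $\Lambda=-\Lambda\subset\mathbb Z^d$ of cardinality $D$. Its usual orthonormal basis $\varphi=(\varphi_k)_{k=1}^D$ satisfies $|\varphi(x)|^2=D$ for all $x$. We set
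\[
G=\frac1n\sum_{i=1}^n\varphi(X_i)\varphi(X_i)^T .
\]
The letters $c,C$ stand for positive absolute constants, which may change from line to line. Integrals over $\T$ and the measure $|E|$ of a set $E\subset\T$ refer to the uniform probability.

\subsection{Counting the small eigenvalues}

\begin{theorem}\label{spec}
Let $N(L)$ be the number of eigenvalues of $G$ smaller than $e^{-L}$. There are absolute constants $c_0,C_0>0$ such that the following holds for every $d$ and $\Lambda$. If $n\ge C_0D$ and $4\le L\le4+\ln D$, then, with $\nu(L)=6De^{-c_0Ln/D}$,
\[
\E N(L)\le\nu(L)\qquad\text{and}\qquad \P\big(N(L)>\nu(L)+x\big)\le2^{1-x}\quad\text{for all }x\ge0 .
\]
\end{theorem}

The matrix Chernoff method gives this bound without the factor $L$ in the exponent. That factor is what makes negative powers of the eigenvalues summable at a constant ratio $n/D$.

\begin{corollary}\label{cor}
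For every $\alpha>0$ there are $a_\alpha,c_\alpha>0$ such that, if $D\le c_\alpha n$, the eigenvalues $\gamma_1,\dots,\gamma_D$ of $G$ satisfy, with probability at least $1-n^{-\alpha}$,
\[
\min_i\gamma_i\ge e^{-4}n^{-a_\alpha D/n},\qquad
\sum_{i:\,\gamma_i<e^{-4}}\gamma_i^{-2}\le\frac{D^2}n,\qquad \tr G^{-1}\le56D .
\]
\end{corollary}

\subsection{A substitute for the small-ball condition}

Theorem~\ref{spec} reduces to the case $d=1$. Let then $\Lambda\subset\mathbb Z$, not necessarily symmetric, and let $\mathcal T\subset L_2(\T)$ be the complex span of the functions $e^{i\lambda x}$, $\lambda\in\Lambda$. Nazarov \cite{Naz2} proved that $\|f\|_2^2\le e^{CD|F|}\int_{\T\setminus F}|f|^2$ for $f\in\mathcal T$ and $|F|\le1/2$. A random sample leaves many poorly observed regions, and their total measure is too large for this inequality to help. We need a version in which a common exceptional set can be discarded at no cost.

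\begin{definition}
Fix $E_0\subset\T$ and $H,L>0$. A point $y\in\T$ is \emph{exposed} if there are $f\in\mathcal T$ and $F\subset\T$ such that
\[
\|f\|_2=1,\qquad|f(y)|^2\ge\frac DH,\qquad|F|\le\frac HD,\qquad\int_{\T\setminus(E_0\cup F)}|f|^2\le e^{-L}.
\]
Such a function $f$ is called a \emph{witness} for $y$.
\end{definition}

\begin{theorem}\label{rel}
There is an absolute constant $C_1$ with the following property. Assume that $w\ge3$, $H\ge C_1$, $D\ge C_1H$ and
\[
L\ge C_1H\ln^3w,\qquad|E_0|\le\exp\big(-C_1(H/w+\ln H)\ln^2w\big).
\]
Then any measurable set of exposed points has measure at most $1/2$.
\end{theorem}

Note that the condition on $E_0$ does not involve $D$. The proof rests on an estimate for rational Fourier multipliers, which requires some notation.

Let $K=\sum_jf_jf_j^*$ be a positive semidefinite operator on $\mathcal T$. We set
\[
\kappa_K=\sum_j|f_j|^2,\qquad\cI(K)=\int\ln(1+\kappa_K),
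\]
and we denote by $\cH(K)$ the range of $K$ with the norm $\|f\|_K=\|K^{-1/2}f\|_2$. Recall that $\|f+g\|_{K+K'}^2\le\|f\|_K^2+\|g\|_{K'}^2$. For a linear map $B$ between Hilbert spaces, with singular values $\varsigma_1(B)\ge\varsigma_2(B)\ge\cdots$, let $\vol(B)=\prod_j\max(1,\varsigma_j(B))$. This is the largest norm of an exterior power of $B$, so it is submultiplicative. For $\zeta\notin\mathbb R$, let $R_\zeta$ be the Fourier multiplier $\operatorname{Im}\zeta/(\lambda-\zeta)$. For $\ell\ge2$, a \emph{filter of order $\ell$} is a product of at most $\ell$ multipliers $a+bR_\zeta$ with $|a|,|b|\le\ell$, where $a,b,\zeta$ may vary from one factor to another.

\begin{proposition}\label{filter}
For every $K$ and every filter $M$ of order $\ell$, there is $K'$ with $\cI(K')\le3\cI(K)$ such that $M$ maps $\cH(K)$ into $\cH(K')$ and, between these spaces,
\[
\ln\vol(M)\le CD\,\ell\ln\ell .
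\]
\end{proposition}

Thus, apart from a few directions, a filter preserves the property of being small on most of the circle. The idea of eliminating extreme frequencies by differentiation comes from Nazarov's proof of Tur\'an's lemma \cite{Naz1}. Here it is applied to a whole space of functions, at a cost that does not grow with the dimension of that space.

\section{Excess risk bounds for arbitrary frequencies}\label{s3}

\subsection{Concentration in the bounded case}

We keep the assumptions of \cite{Sau}:
\begin{itemize}
\item[(\textbf{H1})] $|Y|\le A$ almost surely and $\|s_m\|_\infty\le A$;
\item[(\textbf{H2})] $\|\sigma\|_2>0$.
\end{itemize}

\begin{theorem}\label{main}
Let $\alpha,A_->0$ and assume (\textbf{H1}) and (\textbf{H2}). There are $A_+>0$, depending only on $\alpha$, and $A_0,n_0$, depending only on $\alpha,A_-,A$ and $\|\sigma\|_2$, such that the following holds for every $d$ and $\Lambda$. If $n\ge n_0$ and
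\[
A_-(\ln n)^2\le D\le A_+n,
\]
then \eqref{conc} holds with probability at least $1-n^{-\alpha}$, with
\[
\varepsilon_n=A_0\left(\sqrt{\frac{\ln n}{\min(D,\sqrt n)}}+\sqrt{\frac Dn}+\|s_*-s_m\|_2\sqrt{\frac{D\ln n}n}\;n^{2a_\alpha D/n}\right).
\]
\end{theorem}

For $D\le\sqrt n$ we get $\varepsilon_n\lesssim\sqrt{\ln n/D}$, so Theorem~\ref{main} contains the main theorem of \cite{Sau}. More generally, $\varepsilon_n\to0$ when $D=o(n/\ln n)$. The new range lies beyond this point: $\varepsilon_n\to0$ \emph{whenever $D=o(n)$}, if $\|s_*-s_m\|_2=O(D^{-\beta})$ for some $\beta>0$, however small. We do not know whether this condition on the approximation error can be dropped. The linear order of the restriction on $D$ cannot be improved, since $G$ is singular for $D>n$.

\subsection{Noise with two moments}

\begin{theorem}\label{two}
Assume that $\sigma(X)\le\bar\sigma$ almost surely and that $D\le c_\alpha n$. For every $d$, $\Lambda$ and $x>0$, with probability at least $1-n^{-\alpha}-1/x$,
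\[
\|\hat s_m-s_m\|_2^2\le C\,\frac{Dx}n\Big(\bar\sigma^2+n^{2a_\alpha D/n}\|s_*-s_m\|_2^2\Big).
\]
\end{theorem}

In \cite[Section~3.2]{Sau} the residual $Y-s_m(X)$ is independent of $X$, so that $s_*=s_m$. The rate $D/n$ is obtained there for smooth targets and $D=o(n^{1/3})$. In that setting, Theorem~\ref{two} needs no smoothness and allows $D$ to be proportional to $n$.

\section{Proofs related to Section~\ref{s2}}\label{s4}

\subsection{Proof of Proposition~\ref{filter}}

For a real continuous function $u$ on $\T$, let $U$ be its bounded harmonic extension to the upper half-plane, and set
\[
\cA_u(\tau)=\tau\cdot\operatorname{area}\{x+iy:\ 0\le x<2\pi,\ y>0,\ |\nabla U(x+iy)|>\tau\}.
\]
For real $N>0$, let $\mathcal U_N$ be the set of logarithms of strictly positive trigonometric polynomials of degree at most $2N$.

\begin{lemma}\label{area}
We always have $\cA_u(\tau)\le C\|u\|_1$. If $u\in\mathcal U_N$ and $\tau\ge4N$, then
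\begin{equation}\label{decay}
\cA_u(\tau)\le C(N/\tau)^{1/2}\cA_u(4N).
\end{equation}
In that case there is also a function $\chi\ge0$ on $\T$ with $\int\chi\le C(N/\tau)^{1/2}\cA_u(4N)$ such that
\begin{equation}\label{growth}
U(z)\le u(x)+C\tau|z-x|+\chi(x)\qquad(x\in\mathbb R,\ \operatorname{Im}z\ge0).
\end{equation}
\end{lemma}

\begin{proof}
With $\omega=e^{iz}$ we have $|\nabla U(z)|=2|\omega\int u(t)e^{it}(e^{it}-\omega)^{-2}dt|$. For $|\omega|\ge1/2$, the first claim is the weak $(1,1)$ inequality for the Beurling transform \cite[Chapter~II]{Ste}, applied to a measure carried by the unit circle. For $|\omega|<1/2$, it follows from $|\nabla U|\le8e^{-y}\|u\|_1$.

Let $u\in\mathcal U_N$. By the Fej\'er--Riesz theorem, $U=2\ln|q(\omega)|$ for a polynomial $q$ of degree at most $2N$ without zeros in the closed unit disc. Each zero contributes less than $1/2$ to $\operatorname{Re}(\omega q'/q)$. Hence $\Phi=2N-2\omega q'/q$ has positive real part. Moreover $|\nabla U|=|\Phi-2N|$ and $\partial_yU\ge-2N$. The Schwarz--Pick lemma gives $|\Phi'|\le|\Phi|/y$ everywhere, and $|\Phi|\le3N$ for $y\ge\pi$.

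Consider the squares built on the dyadic subintervals of $[0,2\pi)$, and let $z_Q$ be the midpoint of the top side of the square $Q$. On the closed upper half of each square, $|\Phi|$ varies by at most an absolute factor $C'$. Select the maximal squares with $|\Phi(z_Q)|>6C'N$. On their upper halves $|\nabla U|>4N$, so their total area is at most $\cA_u(4N)/N$. By maximality, $|\Phi|\le CN$ at their points $z_Q$ and outside their union.

Map the half-plane onto the disc, sending $z_Q$ to $0$. Then $\Phi$ is subordinate to a M\"obius map bounded by $4|\Phi(z_Q)|/|1-\omega|$. Littlewood's subordination theorem gives $\iint_Q|\Phi|^{3/2}\le CN^{3/2}\operatorname{area}(Q)$ for each selected square. Markov's inequality now proves \eqref{decay} for $\tau\ge CN$, and the remaining case is trivial.

Finally, let $z=x'+iy$ and $r=|z-x|$, and follow the path $x\to x+ir\to x'+ir\to z$. On the second segment, $|\Phi|$ is comparable to its values on $[x+ir/2,x+ir]$. On the third one, $U$ increases by at most $2Nr$. Thus $U(z)-u(x)\le CNr+C\int_0^r|\nabla U(x+it)|dt$, which gives \eqref{growth} with $\chi(x)=C\int_0^\infty(|\nabla U(x+it)|-\tau)_+dt$. We conclude by \eqref{decay}, since $\int\chi\le C\int_\tau^\infty\cA_u(t)\,dt/t$.
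\end{proof}

\begin{lemma}\label{deriv}
Assume that the functions of $\cH(K)$ have their frequencies in $[\mu-N,\mu+N]$, and that $\kappa_K\le e^u$ with $u\in\mathcal U_N$. Let $T$ be the multiplier $\lambda-\mu$. For $a\ge C$ and $\epsilon>0$, put
\begin{equation}\label{tilde}
\widetilde K=\epsilon\sum_{j\ge0}(aN)^{-2j}\,T^jKT^j .
\end{equation}
Then $\int\ln(1+\kappa_{\widetilde K}e^{-u})\le2\epsilon\int\kappa_Ke^{-u}+Ca^{-1/2}\cA_u(4N)$.
\end{lemma}

\begin{proof}
Write $K=\sum f_lf_l^*$, $h(z)=(e^{-i\mu z}f_l(z))_l$ and $\theta=\kappa_Ke^{-u}\le1$. Let $\Theta$ be the harmonic extension of $\theta$. With $q$ as above, $e^{iNz}h(z)/q(e^{iz})$ is bounded and holomorphic in the upper half-plane. By subharmonicity, and by symmetry for $y<0$,
\[
|h(x+iy)|^2\le e^{2N|y|}e^{U(x+i|y|)}\Theta(x+i|y|).
\]
For $\tau\ge4N$, apply Cauchy's formula on the circle of center $x$ and radius $j/\tau$, together with \eqref{growth}. We get
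\[
\kappa_{T^jKT^j}(x)=|h^{(j)}(x)|^2\le(C''\tau)^{2j}e^{u(x)+\chi(x)}\theta_j(x),
\]
where $C''$ is absolute, $\theta_0=\theta$, and $\theta_j(x)$ is the average of $\Theta(x'+i|y'|)$ over the circle. In particular $\int\theta_j=\int\theta$. The choice $\tau=aN/(2C'')$ gives $\ln(1+\kappa_{\widetilde K}e^{-u})\le\chi+\epsilon\sum_j4^{-j}\theta_j$. It remains to integrate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{filter}]
Fix $\zeta\notin\mathbb R$ and $0<\eta\le1/2$. We construct $K'\succeq K$ such that
\begin{equation}\label{one}
\cI(K')\le(1+\eta)\cI(K),\qquad\vol\big(R_\zeta:\cH(K)\to\cH(K')\big)\le\eta^{-CD}.
\end{equation}
The inclusion of $\cH(K)$ in $\cH(K')$ is a contraction. Hence each factor of the filter then has volume at most $(C\ell)^D\eta^{-CD}$, and the proposition follows by applying \eqref{one} to the successive factors with $\eta=1/\ell$.

\emph{Construction.} Let $\mu=\operatorname{Re}\zeta$ and $N_s=2^{S-s}|\operatorname{Im}\zeta|$, where $S$ is such that $|\lambda-\mu|\le N_0$ on $\Lambda$. Split $\Lambda$ into the blocks $\{N_s/2<|\lambda-\mu|\le N_s\}$ for $0\le s<S$ and the last block $\{|\lambda-\mu|\le N_S\}$. Let $n_s$ be the size of block $s$, and let $\pi_s$ be the Fourier projection onto it.

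Start from $K_0=K$. Given $K_s$, write $K_s=K_s^0+K_s^1$, according to the orthogonal decomposition of $\cH(K_s)$ into the kernel of $\pi_s$ and its complement. Define $\widetilde K_s$ by applying \eqref{tilde} to $K_s^1$ with $N=N_s$. Decompose $\widetilde K_s=\widetilde K_s^0+\widetilde K_s^1$ in the same way, and set
\[
K_{s+1}=K_s^0+\widetilde K_s^0,\qquad K'=K+\sum_{s=0}^S\widetilde K_s .
\]
The frequencies of $\cH(K_s)$ lie in $[\mu-N_s,\mu+N_s]$, and $K_s=0$ for $s>S$.

\emph{Bound on $\cI(K')$.} Let $u_s=\ln(1+\kappa_{K_s})\in\mathcal U_{N_s}$, and put
\[
\theta_s=\kappa_{K_s^1}e^{-u_s},\qquad\gamma_s=\ln(1+\kappa_{\widetilde K_s}e^{-u_s}),\qquad\Gamma=\sum_s\int\gamma_s .
\]
Since $K_s\preceq K+\sum_{s'<s}\widetilde K_{s'}$, telescoping gives $\cI(K')\le\cI(K)+\Gamma$. Furthermore,
\[
u_{s+1}-u_s\le\ln(e^{\gamma_s}-\theta_s)\le\min(\gamma_s,\,2\gamma_s-\theta_s).
\]
As $\sum_s\int(u_{s+1}-u_s)=-\cI(K)$, we deduce that
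\begin{equation}\label{var}
\sum_s\|u_{s+1}-u_s\|_1\le\cI(K)+2\Gamma,\qquad\sum_s\int\theta_s\le\cI(K)+2\Gamma .
\end{equation}
For any integer $J\ge1$, Lemma~\ref{area} yields
\begin{align*}
\cA_{u_s}(4N_s)&\le2\cA_{u_s-u_{s+J}}(2N_s)+2\cA_{u_{s+J}}(2N_s)\\
&\le C\|u_s-u_{s+J}\|_1+C2^{-J/2}\cA_{u_{s+J}}(4N_{s+J}).
\end{align*}
Fix $J$ so that the last coefficient is at most $1/2$, and sum over $s$. By \eqref{var}, $\sum_s\cA_{u_s}(4N_s)\le C(\cI(K)+2\Gamma)$. Lemma~\ref{deriv} then gives
\[
\Gamma\le(2\epsilon+Ca^{-1/2})(\cI(K)+2\Gamma).
\]
With $\epsilon=\eta/8$ and $a=C\eta^{-2}$, we obtain $\Gamma\le\eta\,\cI(K)$.

\emph{Bound on the volume.} Let $Z_s$ be the multiplier $(\lambda-\zeta)/N_s$. By \eqref{tilde}, $T\widetilde K_sT\preceq(aN_s)^2\widetilde K_s$, so $Z_s$ acts on $\cH(\widetilde K_s)$ with norm at most $2a$. It induces an operator on the quotient of this space by the kernel of $\pi_s$. The quotient has dimension at most $n_s$, and the eigenvalues of the induced operator have modulus at least $1/2$. The singular values of its inverse are therefore at least $1/(2a)$, and their product is at most $2^{n_s}$. So this inverse has volume at most $(4a)^{n_s}$.

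Let $f=f^0+f^1\in\cH(K_s)$, with $f^i\in\cH(K_s^i)$. Note that $\|f^1\|_{\widetilde K_s}\le\epsilon^{-1/2}\|f^1\|_{K_s}$. Let $g$ be the element of least norm in $\cH(\widetilde K_s)$ such that $\pi_sZ_sg=\pi_sf^1$. Then
\[
f^+=f-Z_sg=f^0+(f^1-Z_sg)\in\cH(K_{s+1}).
\]
The map $f^1\mapsto(f^1-Z_sg,g)\in\cH(\widetilde K_s)^2$ is defined on a space of dimension at most $n_s$, and by the above its volume is at most $(a/\epsilon)^{Cn_s}$. Since $f^0$ is left unchanged, the same bound holds for the map $f\mapsto(f^+,g)$ from $\cH(K_s)$ to $\cH(K_{s+1})\oplus\cH(\widetilde K_s)$.

Composing these steps gives a map $f\mapsto(g_s)_{s\le S}$ from $\cH(K)$ to $\bigoplus_s\cH(\widetilde K_s)$, of volume at most $\eta^{-CD}$, such that $f=\sum_sZ_sg_s$. Hence $R_\zeta f=\sum_s(\operatorname{Im}\zeta/N_s)g_s$. The right-hand side defines a contraction from $\bigoplus_s\cH(\widetilde K_s)$ to $\cH(K')$, and \eqref{one} follows.
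\end{proof}

\subsection{Proof of Theorem~\ref{rel}}

Assume that a set of exposed points has measure larger than $1/2$. We will show that there are many independent witnesses, and that they can be filtered onto fewer and fewer frequencies without losing their rank. Throughout, $C_1$ is taken large enough.

Put $k=2^{11}$, $q=64k$, $\epsilon=1/(100q)$ and $\Gamma_0=200k^{3/2}$. Choose a multiple $r\ge100k$ of $8k$ with
\[
\frac{\epsilon D}{128H}\le r\le\frac{\epsilon D}{64H}.
\]
Set also
\[
j_1=\Big\lceil\frac{\ln(9wk)}{\ln(10/9)}\Big\rceil,\qquad\Gamma_1=2\Gamma_0^{j_1+1},\qquad p=\lceil\log_2(4\Gamma_1^2)\rceil,\qquad\ell=p(j_1+1).
\]
Then $j_1$, $p$ and $\ln\Gamma_1$ are at most $C\ln w$, and $\ell\ln\ell\le C\ln^3w$.

A \emph{$j$-family} is a list of at most $32r$ translates of witnesses that uses at most $q^j$ different shifts. We identify it with the matrix $\mathbf F$ whose columns are these functions. For a multiplier $M$, define
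\[
\fs(M,j)=\sup\{\varsigma_r(M\mathbf F):\ \mathbf F\text{ is a }j\text{-family}\}.
\]
This quantity depends only on $|M|$, is nondecreasing in $j$, and is at most $\sqrt{32}$ if $|M|\le1$.

\begin{lemma}\label{cover}
Let $M_i$ be fewer than $k$ filters of order $\ell$, and let $0<c_i\le2$. Assume that $|M|^2\le\sum_ic_i^2|M_i|^2$ on $\Lambda\setminus W$, where $\#W\le r/k$. If $\fs(M,j)\ge e^{-L/10}$ and $q^j|E_0|\le\epsilon/2$, then
\[
\fs(M,j)\le\Gamma_0\max_ic_i\,\fs(M_i,j+1).
\]
\end{lemma}

\begin{proof}
Take a $j$-family with $\varsigma_r(M\mathbf F)>\fs(M,j)/2$. By the min-max principle, there is $i$ such that $\varsigma_{r/k}(M_i\mathbf F)\ge\sigma_1:=\fs(M,j)/(2\sqrt k\,c_i)$.

\emph{Extraction.} We use an elementary form of restricted invertibility \cite{BT}. A linear map of norm at most $1/\sigma_1$ sends the columns of $M_i\mathbf F$ to vectors $b_l\in\mathbb C^{r/k}$ with $\sum b_lb_l^*=I$. We can choose $r/(2k)$ of them successively, each at squared distance at least $1/(64k)$ from the span of the previous ones. Their Gram matrix has eigenvalues at most $1$ and determinant at least $(64k)^{-r/(2k)}$, so at least half of its eigenvalues are at least $(64k)^{-2}$. Let $\mathbf F_1$ be the corresponding subfamily. On a subspace of dimension $r/(4k)$ we have
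\begin{equation}\label{lower}
\|M_i\mathbf F_1a\|_2\ge\sigma_2|a|,\qquad\sigma_2:=\sigma_1/(64k)\ge e^{-L/8}.
\end{equation}

\emph{Localization.} Let $K=e^L\mathbf F_1\mathbf F_1^*/r$. The translates of $E_0$ and of the sets $F$ attached to the family cover a set of measure at most $q^j|E_0|+32rH/D\le\epsilon$. Outside this set $\kappa_K$ has integral at most $32$, and on it we use $\ln(1+\kappa_K)\le L+e^{-L}\kappa_K$. So $\cI(K)\le\epsilon L+64\le2\epsilon L$.

Let $K'$ be given by Proposition~\ref{filter} for $M_i$. The map $M_i:\cH(K)\to\cH(K')$ has at most $CD\ln^3w/L\le r/(8k)$ singular values larger than $e^{L/8}$. Since $\|\mathbf F_1a\|_K\le\sqrt r\,e^{-L/2}|a|$, there is a subspace of dimension $z=r/(8k)$ on which \eqref{lower} holds together with
\[
\|M_i\mathbf F_1a\|_{K'}\le\sqrt r\,e^{-L/4}\|M_i\mathbf F_1a\|_2 .
\]
The orthogonal projection $P$ onto its image satisfies
\[
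\sigma_2^2P\preceq M_i\mathbf F_1\mathbf F_1^*M_i^*,\qquad P\preceq re^{-L/2}K'.
\]
For $E=\{\kappa_{K'}>e^{L/4}\}$ we thus have $|E|\le24\epsilon$ and $\int_{\T\setminus E}\kappa_P\le re^{-L/4}$.

\emph{Replication.} Let $P_h$ be the conjugate of $P$ by a uniformly random shift $h$. Since $\|PP_h\|_{HS}\le\|P\mathbf 1_{E+h}\|_{HS}+\|\mathbf 1_{\T\setminus E}P\|_{HS}$,
\[
\E\tr(PP_h)\le2|E|z+2re^{-L/4}\le z/q .
\]
Hence there are shifts $h_1,\dots,h_q$ such that $\Pi=\sum_lP_{h_l}$ satisfies $\tr\Pi^2\le2qz$. As $\Pi$ has trace $qz$ and rank at most $qz$, the Cauchy--Schwarz inequality shows that at least $qz/8=r$ of its eigenvalues are at least $1/2$. These $q$ shifts of $\mathbf F_1$ form a $(j+1)$-family, of size $32r$. Therefore $\fs(M_i,j+1)\ge\sigma_2/\sqrt2$.
\end{proof}

For an interval $I\subset\mathbb R$ with center $\mu$ and radius $\varrho>0$, let $tI$ be its dilate by $t$ about $\mu$, and let $\#I$ be the number of points of $\Lambda$ in $I$. We use the Butterworth filters
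\[
\phi_I=(1+x^{2p})^{-1/2},\qquad\psi_I=|x|^p\phi_I,\qquad x=(\lambda-\mu)/\varrho .
\]
They satisfy $\phi_I^2+\psi_I^2=1$. The roots of $1+x^{2p}$ have modulus $1$ and lie at distance at least $1/p$ from $\mathbb R$. So $\phi_I$ and $\psi_I$ are the moduli of filters of order $p$. Define
\[
\mathfrak h(I)=\max_{i\in\mathbb N}\Big(\frac{\#(2^iI)}{wr}-i\Big),\qquad\mathbb N=\{0,1,\dots\}.
\]
Then $0\le\mathfrak h(I)\le CH/w$ and $\mathfrak h(2I)\le\mathfrak h(I)+1$.

\begin{lemma}\label{step}
Let $j'=j+j_1+1$. Assume that $\fs(\phi_I,j)\ge\Gamma_1e^{-L/10}$ and $q^{j'}|E_0|\le\epsilon/2$. Then one of the following holds:
\begin{enumerate}
\item $\fs(\phi_{2I},j')\ge4\Gamma_1\fs(\phi_I,j)$;
\item $\fs(\phi_J,j')\ge\fs(\phi_I,j)/\Gamma_1$ for some interval $J$ with $\mathfrak h(J)\le\mathfrak h(I)-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\#(4I)\le9wr$, let $\Sigma=\Lambda\cap4I$ and $\mathcal J=\emptyset$. Otherwise, let $\Sigma$ consist of the first $\lceil4wr\rceil$ and the last $\lceil4wr\rceil$ points of $\Lambda\cap4I$. In that case, let $\mathcal J$ be the partition of the convex hull of the remaining points into $2^{10}$ equal intervals.

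We check that $\mathfrak h(J)\le\mathfrak h(I)-1$ for $J\in\mathcal J$. If $i\le3$, then $2^iJ\subset8I$ and $2^iJ$ misses one of the two halves of $\Sigma$, so $\#(2^iJ)\le\#(8I)-4wr\le wr(\mathfrak h(I)-1)$. If $4\le i\le10$, we use $2^iJ\subset8I$. If $i>10$, we use $2^iJ\subset2^{i-7}I$.

Next we split $\Sigma$. Given a set $W$ with at least $100$ points, let $B$ be a shortest closed interval containing at least a tenth of them. The interval $4B$ is covered by five intervals shorter than $B$, so it contains at most half of $W$. Moreover $\phi_{2B}\le2^{-p}$ outside $4B$, and $\psi_{2B}\le2^{-p}$ on $B$. Thus each of these two filters exceeds $2^{-p}$ on at most nine tenths of $W$.

Start from $M=\phi_I$ and $W=\Sigma$. While $\#W>r/k$, apply Lemma~\ref{cover} to $M^2=(M\phi_{2B})^2+(M\psi_{2B})^2$, with an empty exceptional set. Replace $M$ by the better of the two products, and keep in $W$ only the points where the new factor exceeds $2^{-p}$. After at most $j_1$ steps we have $\#W\le r/k$, $M\le\phi_I$ and
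\[
\fs(M,j+j_1)\ge\Gamma_0^{-j_1}\fs(\phi_I,j),\qquad M\le2^{-p}\phi_{2I}\ \text{ on }\Sigma\setminus W .
\]
Outside $4I$ we have $\phi_I\le2^{1-p}\phi_{2I}$, and on $J$ we have $\phi_J\ge1/2$. Hence
\[
M^2\le(2^{1-p}\phi_{2I})^2+\sum_{J\in\mathcal J}(2\phi_J)^2\qquad\text{on }\Lambda\setminus W .
\]
One more application of Lemma~\ref{cover} concludes the proof, since $2^p\ge4\Gamma_1^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rel}]
Let $v_y\in\mathcal T$ be the unit vector such that $f(y)=\sqrt D\langle f,v_y\rangle$. If $V$ is a subspace of dimension at most $2r$, then $\int\|P_Vv_y\|_2^2dy\le1/(32H)$. So some exposed point satisfies $\|P_Vv_y\|_2^2\le1/(4H)$, and its witness is at distance at least $(4H)^{-1/2}$ from $V$. We can therefore choose $2r$ witnesses whose Gram matrix has determinant at least $(4H)^{-2r}$. Its trace is $2r$, so the product of its $r$ largest eigenvalues is at most $2^r$, and its $r$-th eigenvalue is at least $1/(32H^2)$. Thus $\fs(\phi_{I_0},0)\ge1/(8H)$ for any interval $I_0\supset\Lambda$.

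Set $\Xi(I,j)=\fs(\phi_I,j)(2\Gamma_1)^{-\mathfrak h(I)}\le\sqrt{32}$. We have
\[
\Xi(I_0,0)\ge\exp\big(-C(H\ln w/w+\ln H)\big)\ge\Gamma_1e^{-L/10}.
\]
In either case of Lemma~\ref{step}, $\Xi$ is at least doubled, so the first assumption of that lemma remains true when we iterate. After $C(H\ln w/w+\ln H)$ iterations, $\Xi$ exceeds $\sqrt{32}$. Up to that time $j\le C(H/w+\ln H)\ln^2w$, so the assumption on $E_0$ guarantees that $q^j|E_0|\le\epsilon/2$. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{spec}}

Let first $d=1$. Under $\P_\rho$, let $\cP$ be a Poisson process on $\T$ with uniform intensity and mean cardinality $\rho D$. Put
\[
S=\sum_{x\in\cP}v_xv_x^*,\qquad k_t(y)=\langle(S+t)^{-1}v_y,v_y\rangle,
\]
so that $\E_\rho S=\rho I$. Let $\cN_\rho(L)$ be the expected proportion of eigenvalues of $S$ smaller than $e^{-L}$. It is nonincreasing in $\rho$ and in $L$.

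\subsubsection{Probabilistic tools}

An event $A$ is \emph{decreasing} if it is stable under deletion of points. Let $d_A(\cP)$ be the least number of points to delete from $\cP$ in order to be in $A$. The next two inequalities are Poisson versions of results from percolation theory, due respectively to Grimmett and Piza \cite{GP} and to Aizenman et al.\ \cite{ACCFR}.

\begin{lemma}
If $A$ is a nonempty decreasing event and $\rho<\rho'$, then
\begin{align}
\P_{\rho'}(A)&\le\exp\big(-\ln(\rho'/\rho)\,\E_\rho d_A\big),\label{GP}\\
\P_{\rho'}(d_A\le R)&\le(1-\rho/\rho')^{-R}\,\P_\rho(A).\label{AC}
\end{align}
\end{lemma}

\begin{proof}
The variable $\#\cP-d_A$ is increasing, and $d_A=0$ on $A$. The Harris--FKG inequality \cite[Chapter~20]{LP} gives $\E_\rho[\#\cP\,|A]\le\rho D-\E_\rho d_A$. Since $\rho\,\partial_\rho\ln\P_\rho(A)=\E_\rho[\#\cP\,|A]-\rho D$ and $\E_\rho d_A$ is nondecreasing in $\rho$, we get \eqref{GP}. For \eqref{AC}, delete each point independently with probability $1-\rho/\rho'$.
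\end{proof}

\begin{lemma}\label{sprinkle}
Fix $S\succeq0$, $0<t\le\delta$ and $H\ge1$, and let $\mathcal Y=\{y:tk_t(y)>1/H\}$. Let $B$ be the matrix of an independent Poisson process with parameter $\delta$. The expected number of eigenvalues of $S+B$ smaller than $t/8$ is at most $2D|\mathcal Y|+De^{-\delta H/8}$.
\end{lemma}

\begin{proof}
Let $K=(S+t)^{-1}$, $u_y=\sqrt tK^{1/2}v_y$ and $\Delta=D\int_{\mathcal Y}u_yu_y^*dy$. Since $\tr\Delta\le D|\mathcal Y|$, the spectral subspace $V=\{\Delta\le1/2\}$ has codimension at most $2D|\mathcal Y|$. Let $Q$ be the compression to $V$ of $\delta SK+\sum u_yu_y^*$, where the sum runs over the new points outside $\mathcal Y$. Its random summands have norm at most $1/H$. Its mean is the compression of $\delta(I-\Delta)$, hence at least $\delta/2$.

We use Tropp's inequality $\E\tr\exp\sum_iZ_i\le\tr\exp\sum_i\ln\E e^{Z_i}$ for independent Hermitian matrices \cite{Tro}. It extends to Poisson sums by binomial approximation. With $e^{-x}\le1-x/2$ on $[0,1]$, it gives $\E\tr e^{-HQ}\le De^{-\delta H/4}$. So $Q$ has on average at most $De^{-\delta H/8}$ eigenvalues below $\delta/8$. If $a$ is in the span of the other eigenvectors and $f=K^{1/2}a$, then
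\[
\delta\langle(S+B)f,f\rangle\ge\langle(\delta S+tB)f,f\rangle\ge\frac\delta8\|a\|_2^2\ge\frac{\delta t}8\|f\|_2^2 .\qedhere
\]
\end{proof}

Taking $S=0$, $H=1$ and $t=\delta=\rho$, we get in particular
\begin{equation}\label{chernoff}
\E_\rho\#\{\text{eigenvalues of }S\text{ smaller than }\rho/8\}\le De^{-\rho/8}.
\end{equation}

\subsubsection{Improving a tail bound}

The next lemma turns a weak bound on $\cN_\rho$ into a much stronger one, at the price of a small increase in $\rho$.

\begin{lemma}\label{round}
Let $\rho\ge1$, $C\le L\le(\ln D)/10$, $3\le w\le L/\ln^4L$ and $\delta=1/\ln w$. Then
\[
\cN_\rho(L)\le e^{-L/w}\quad\Longrightarrow\quad\cN_{\rho e^{5\delta}}(10L)\le5e^{-c\delta^7L}.
\]
\end{lemma}

\begin{proof}
Set $\rho_i=\rho e^{i\delta}$, so that $\rho_{i+1}-\rho_i\ge\delta$. Put
\[
H=\frac{\delta^3L}{2C_1},\qquad t=e^{-8L},\qquad\xi=De^{-L/w},\qquad\mu=\frac{40\xi}{\delta D}.
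\]
The set $E(\cP)=\{x:k_t(x)>e^{6L}\}$ grows when points are deleted. Consider the decreasing event $\mathcal B=\{|E(\cP)|>\mu\}$.

\emph{Step 1: $E$ stays small after many deletions.} Let
\[
\Psi=\frac1{2L}\big(\ln\det(S+e^{-2L})-\ln\det(S+t)\big)\ge0 .
\]
Each eigenvalue contributes at most $3$, and at most $e^{-L}$ if it is not smaller than $e^{-L}$. So $\E_\rho\Psi\le4\xi$. Adding a point $x$ decreases $\Psi$ by
\[
\frac1{2L}\ln\frac{1+k_t(x)}{1+k_{e^{-2L}}(x)}\in[0,3],
\]
and by at least $1$ if $x\in E$. For $A=\{\Psi\ge10\xi\}$ we thus have $d_A\ge(10\xi-\Psi)/3$, and \eqref{GP} gives $\P_{\rho_1}(A)\le e^{-2\delta\xi}$.

Now raise the parameter continuously from $\rho_1$ to $\rho_2$. If $A$ fails at $\rho_1$, at most $10\xi$ new points fall in the current set $E$. If $\mathcal B$ holds at $\rho_2$, the compensator of the number of such points is at least $\delta D\mu=40\xi$. By the exponential martingale of this counting process, both occur with probability at most $e^{10\xi-40(1-1/e)\xi}$. Hence $\P_{\rho_2}(\mathcal B)\le2e^{-2\delta\xi}$. With $R=\delta^2\xi/2$, inequality \eqref{AC} gives
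\[
\P_{\rho_3}(d_{\mathcal B}\le R)\le2(2/\delta)^Re^{-2\delta\xi}\le2e^{-\delta\xi}\le1/4 .
\]

\emph{Step 2: localized functions are unlikely.} Let $A_y$ be the decreasing event that some $f\in\mathcal T$ satisfies
\[
\|f\|_2=1,\qquad|f(y)|^2\ge D/H,\qquad\int_{\T\setminus E(\cP)}|f|^2\le e^{-L}.
\]
Its probability does not depend on $y$. We claim that $\P_{\rho_4}(A_y)\le e^{-c_1\delta^4H}$, with $c_1=10^{-5}$.

Suppose not. Then $\E_{\rho_3}d_{A_y}\le c_1\delta^3H$ by \eqref{GP}. By Markov's inequality and Step~1, there is a configuration $\cP$ with $d_{\mathcal B}>R$ and $\int d_{A_y}dy\le2c_1\delta^3H$. Fix it, and let $r_0=8c_1\delta^3H\le R$. For all $y$ in a set $\mathcal Y_1$ of measure at least $3/4$, we can reach $A_y$ by deleting at most $r_0$ points. Let $E_y$ be the set $E$ after these deletions.

Put $x_0=\lfloor R/r_0\rfloor$. Since $d_{\mathcal B}>R$, any union of $x_0$ sets $E_y$ has measure at most $\mu$. Let $\iota(x)$ be the probability that $x\in E_y$, for $y$ uniform on $\mathcal Y_1$. Drawing $x_0$ such points independently, we get
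\[
\int\min(1,x_0\iota)\le2\int\big(1-(1-\iota)^{x_0}\big)\le2\mu .
\]
Thus $E_0=\{\iota\ge1/x_0\}$ has measure at most $2\mu$, and the mean of $|E_y\setminus E_0|$ over $\mathcal Y_1$ is at most
\[
\frac{2\mu}{x_0}\le\frac{4\mu r_0}R=2560\,c_1\frac HD\le\frac H{4D}.
\]
So a set of measure at least $9/16$ consists of exposed points. On the other hand $|E_0|\le80e^{-L/w}/\delta$ and $L/w\ge\ln^4L$, so the assumptions of Theorem~\ref{rel} hold. This contradiction proves the claim.

\emph{Step 3: back to the eigenvalues.} Let $K=(S+t)^{-1}$ and $\mathcal Y=\{y:tk_t(y)>1/H\}$. For $y\in\mathcal Y$, the function $f=Kv_y/\|Kv_y\|_2$ satisfies $|f(y)|^2\ge Dtk_t(y)\ge D/H$, and $\|Kv_y\|_2\ge1/(tH)$. Furthermore,
\[
\int\!\!\int_{\T\setminus E}|(Kv_y)(x)|^2dx\,dy=\int_{\T\setminus E}\|Kv_x\|_2^2dx\le\frac{e^{6L}}t .
\]
Hence, for all $y\in\mathcal Y$ outside a set of measure $e^{-H}$, we have $\int_{\T\setminus E}|f|^2\le H^2e^{H-2L}\le e^{-L}$, and $A_y$ holds. Therefore $\E_{\rho_4}|\mathcal Y|\le e^{-c_1\delta^4H}+e^{-H}$. Lemma~\ref{sprinkle} concludes the proof, since $e^{-10L}\le t/8$.
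\end{proof}

\begin{proof}[Proof of Theorem~\ref{spec}]
\emph{A stretched exponential bound.} Let $L_1$ be a large absolute constant. We show by induction on $i\ge1$ that
\[
\cN_{\rho_i}(L)\le e^{-\sqrt L}\qquad\text{for }L_1\le L\le\min(L_1^{2^i},\ln D),
\]
with $\rho_{i+1}=\rho_ie^{C2^{-i}}$. For $i=1$ this follows from \eqref{chernoff}, if $\rho_1$ is a large constant. Let $L_1^{2^i}<L\le\min(L_1^{2^{i+1}},\ln D)$. Then $\cN_{\rho_i}(L/10)\le\cN_{\rho_i}(\sqrt L)\le e^{-L^{1/4}}$. Apply Lemma~\ref{round} at level $L/10$ with $w=L^{3/4}/10$, so that $\delta\le C2^{-i}$. It gives the bound $5e^{-cL/\ln^7L}\le e^{-\sqrt L}$, which completes the induction. The sequence $(\rho_i)$ is bounded by an absolute constant $\rho_\infty$.

\emph{An exponential bound.} Let $w_0$ be a large constant and $w_j=w_{j-1}^{3/2}$. Given $C\le L\le\ln D$, let $J$ be the least index with $w_J\ge\sqrt L$, and put $L^{(j)}=10^{-j}L$. Then $w_J\le L^{3/4}$ and $10^J\le\ln^6L$. The previous step gives $\cN_{\rho_\infty}(L^{(J)})\le e^{-L^{(J)}/w_J}$. We apply Lemma~\ref{round} with $(L^{(j)},w_j)$ for $j=J,\dots,1$. This is allowed because
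\[
5\exp(-cL^{(j)}/\ln^7w_j)\le\exp(-L^{(j-1)}/w_{j-1}).
\]
Since $\sum_j1/\ln w_j<\infty$, there is an absolute constant $\rho_*$ such that
\begin{equation}\label{expo}
\cN_{\rho_*}(L)\le e^{-L/w_0}\qquad\text{for }C\le L\le\ln D .
\end{equation}

\emph{Dependence on $\rho$.} Let $\rho\ge C\rho_*$, $J=\lfloor\rho/(2\rho_*)\rfloor$, $C\le L\le4+\ln D$ and $t=e^{-L/2}$. By \eqref{expo},
\[
\E_{\rho_*}tk_t(y)=\frac1D\E_{\rho_*}\tr\, t(S+t)^{-1}\le\cN_{\rho_*}(L/4)+e^{-L/4},
\]
so $\P_{\rho_*}(tk_t(y)>1/L)\le e^{-cL}/4$. Take $J$ independent copies $S_1,\dots,S_J$ of $S$ with parameter $\rho_*$. If at least half of them satisfy $tk_t(y)\le1/L$, the operator convexity of the inverse gives $Jt\langle(\sum_iS_i+Jt)^{-1}v_y,v_y\rangle\le2/L$. This fails with probability at most $e^{-cLJ/2}$. We now apply Lemma~\ref{sprinkle} to $\sum_iS_i$, with $(Jt,J,L/2)$ in place of $(t,\delta,H)$. As $Jt/8\ge4\rho e^{-L}$, the number $N'$ of eigenvalues of $S$ smaller than $4\rho e^{-L}$ satisfies
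\[
\E_\rho N'\le3De^{-c\rho L}.
\]
For $4\le L\le C$, the same bound follows from \eqref{chernoff}.

\emph{Fixed sample size and general $d$.} Take $\rho=n/(4D)$. Deleting a point increases $N'$ by at most one, so \eqref{GP} gives $\P_{2\rho}(N'>\E_\rho N'+x)\le2^{-x}$. Realize the process of parameter $2\rho$ as an initial segment of $(X_i)_{i\ge1}$, with an independent Poisson length of mean $n/2$. This length is at most $n$ with probability at least $1/2$. In that case $G\succeq DS/n$, and $N(L)\le N'$. Both assertions follow for $d=1$.

For general $d$, the map $\lambda\mapsto\sum_i\lambda_ib^{i-1}$ is injective on $\Lambda$ for large integers $b$. If $x$ is uniform on $\T$, then $(x,bx,\dots,b^{d-1}x)$ converges in law to the uniform distribution on $\T^d$ as $b\to\infty$. Since $N(L)$ is a lower semicontinuous function of the sample, both bounds pass to the limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
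Let $a_\alpha=(\alpha+3)/c_0$ and $L_n=\max(4,a_\alpha D\ln n/n)$. Take $c_\alpha$ small, which also forces $n$ to be large. If $L_n>4$, then $D\ge n/(a_\alpha\ln n)$ and $L_n\le(\ln n)/10\le\ln D$. So Theorem~\ref{spec} applies at level $L_n$ in all cases, and $N(L_n)=0$ with probability at least $1-n^{-\alpha}/2$. This gives the first assertion, and also the second one if $L_n=4$.

If $L_n>4$, then with probability at least $1-n^{-\alpha}/2$ we have $N(L)\le\nu(L)+2(\alpha+2)\ln n$ for all integers $4\le L<L_n$. On the intersection of the two events,
\[
\sum_{\gamma_i<e^{-4}}\gamma_i^{-2}\le\sum_{4\le L<L_n}e^{2L+2}N(L)\le CDe^{-c_0n/D}+n^{1/4}\le\frac{D^2}n .
\]
Finally, $\tr G^{-1}\le e^4D+D^2/n\le56D$.
\end{proof}

\section{Proofs related to Section~\ref{s3}}\label{s5}

Let $b=s_*-s_m$ and $e_i=Y_i-s_*(X_i)$, and put
\[
\xi_1=\frac1{\sqrt n}\sum_ie_i\varphi(X_i),\qquad\xi_2=\frac1{\sqrt n}\sum_ib(X_i)\varphi(X_i),\qquad\xi=\xi_1+\xi_2 .
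\]
These vectors are centered. When $G$ is invertible, the normal equations give
\[
n\|\hat s_m-s_m\|_2^2=|G^{-1}\xi|^2 .
\]

\begin{proof}[Proof of Theorem~\ref{main}]
Here constants may depend on $\alpha,A_-,A$ and $\|\sigma\|_2$. Each of the finitely many estimates below holds outside an event of probability $O(n^{-\alpha-1})$, except those of Corollary~\ref{cor}. Its proof shows that they hold outside an event of probability $o(n^{-\alpha})$.

We use the following consequence of the inequalities of Bousquet \cite{Bou} and of Klein and Rio \cite{KR}. Let $Z_i$ be i.i.d.\ centered vectors in a Euclidean space, with $|Z_i|\le B$, $\E|Z_i|^2=s^2$ and $\E\langle a,Z_i\rangle^2\le v$ for all unit vectors $a$. For $x\ge1$, with probability at least $1-2e^{-x}$,
\[
\Big|\,\big|n^{-1/2}\textstyle\sum_iZ_i\big|-s\Big|\le C\Big(\sqrt{(v+Bs/\sqrt n)\,x}+Bx/\sqrt n\Big).
\]
(The mean of the norm differs from $s$ by at most its standard deviation, which is bounded by integrating the tails.) Apply this to $\xi$ and $\xi_2$, with $B=2A\sqrt D$ and $v=4A^2$. Apply it also to $Z=\varphi\varphi^T-I$ in Hilbert--Schmidt norm, where $B$, $s$ and $v$ are at most $D$. With $\omega_n=\sqrt{\ln n/\min(D,\sqrt n)}$, we obtain
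\begin{equation}\label{norms}
\big||\xi|^2-D\mathcal C_m^2\big|\le CD\omega_n,\qquad|\xi_2|\le\sqrt D(\|b\|_2+C\omega_n),\qquad\|G-I\|_{HS}^2\le C\frac{D^2}n .
\end{equation}
Let $\Delta=G^{-2}-I$. Then
\[
n\|\hat s_m-s_m\|_2^2=|\xi|^2+\xi_1^T\Delta\xi_1+(2\xi_1+\xi_2)^T\Delta\xi_2 .
\]

Given the design, $\xi_1^T\Delta\xi_1=e^TQe$ is a quadratic form in independent centered variables bounded by $2A$. The nonzero eigenvalues of $Q$ are among the numbers $\gamma_i^{-1}-\gamma_i$. By \eqref{norms} and Corollary~\ref{cor},
\[
\|Q\|_{HS}^2\le C\|G-I\|_{HS}^2+\sum_{\gamma_i<e^{-4}}\gamma_i^{-2}\le C\frac{D^2}n .
\]
The conditional mean of $e^TQe$ is at most $A^2\sqrt D\|Q\|_{HS}$ in absolute value. By the Hanson--Wright inequality \cite{RV}, the deviation from this mean is at most $C\|Q\|_{HS}\ln n$. As $\ln n\le C\sqrt D$, we get $|\xi_1^T\Delta\xi_1|\le CD\sqrt{D/n}$.

Next, the operator norm of $\Delta$ satisfies
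\[
\|\Delta\|\le C\sqrt{\frac{D\ln n}n}\;n^{2a_\alpha D/n}.
\]
This follows from the matrix Bernstein inequality \cite{Tro} when $D\ln n/n$ is below a small constant, and from Corollary~\ref{cor} otherwise. By \eqref{norms}, the last term of the decomposition is at most $CD(\|b\|_2+\omega_n)\|\Delta\|$ in absolute value. If $D\le n/\ln n$, then $\omega_n\|\Delta\|\le C\omega_n$. If $D>n/\ln n$ and $A_+\le1/(20a_\alpha)$, then $\omega_n\|\Delta\|\le Cn^{-1/8}\le C\sqrt{D/n}$. We conclude by collecting the three terms and using $\mathcal C_m\ge\|\sigma\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}]
Let $\Omega$ be the event of Corollary~\ref{cor}, which depends only on the design. On $\Omega$, the conditional mean of $|G^{-1}\xi_1|^2$ is at most $\bar\sigma^2\tr G^{-1}\le56\bar\sigma^2D$, and $|G^{-1}\xi_2|^2\le e^8n^{2a_\alpha D/n}|\xi_2|^2$. Since $\E|\xi_2|^2=D\|b\|_2^2$, the result follows from Markov's inequality applied to $\mathbf 1_\Omega|G^{-1}\xi|^2$.
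\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ACCFR} M.~Aizenman, J.~T. Chayes, L.~Chayes, J.~Fr\"ohlich and L.~Russo. On a sharp transition from area law to perimeter law in a system of random surfaces. \emph{Comm. Math. Phys.} 92, 1983.
\bibitem{BCCK} A.~Belloni, V.~Chernozhukov, D.~Chetverikov and K.~Kato. Some new asymptotic theory for least squares series: pointwise and uniform results. \emph{J. Econometrics} 186, 2015.
\bibitem{BT} J.~Bourgain and L.~Tzafriri. Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.} 57, 1987.
\bibitem{Bou} O.~Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris} 334, 2002.
\bibitem{CDL} A.~Cohen, M.~A. Davenport and D.~Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.} 13, 2013.
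\bibitem{GP} G.~R. Grimmett and M.~S.~T. Piza. Decay of correlations in random-cluster models. \emph{Comm. Math. Phys.} 189, 1997.
\bibitem{HKZ} D.~Hsu, S.~M. Kakade and T.~Zhang. Random design analysis of ridge regression. \emph{Found. Comput. Math.} 14, 2014.
\bibitem{KR} T.~Klein and E.~Rio. Concentration around the mean for maxima of empirical processes. \emph{Ann. Probab.} 33, 2005.
\bibitem{LP} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{LM} G.~Lecu\'e and S.~Mendelson. Performance of empirical risk minimization in linear aggregation. \emph{Bernoulli} 22, 2016.
\bibitem{Mou} J.~Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.} 50, 2022.
\bibitem{Naz1} F.~L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{Algebra i Analiz} 5, 1993.
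\bibitem{Naz2} F.~L. Nazarov. Complete version of Tur\'an's lemma for trigonometric polynomials on the unit circumference. In \emph{Complex Analysis, Operators, and Related Topics}, Birkh\"auser, 2000.
\bibitem{NCV} A.~Nordio, C.-F. Chiasserini and E.~Viterbo. Performance of linear field reconstruction techniques with noise and uncertain sensor locations. \emph{IEEE Trans. Signal Process.} 56, 2008.
\bibitem{Oli} R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166, 2016.
\bibitem{RV} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{RD} \O.~Ryan and M.~Debbah. Asymptotic behaviour of random Vandermonde matrices with entries on the unit circle. arXiv:0802.3570, 2008.
\bibitem{Sau} A.~Saumard. On optimality of empirical risk minimization in linear aggregation. \emph{Bernoulli} 24, 2018. arXiv:1605.03433.
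\bibitem{Sau2} A.~Saumard. A concentration inequality for the excess risk in least-squares regression with random design and heteroscedastic noise. arXiv:1702.05063, 2017.
\bibitem{Ste} E.~M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.
\bibitem{Tro} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{Tsy} A.~B. Tsybakov. Optimal rates of aggregation. In \emph{Learning Theory and Kernel Machines}, Springer, 2003.
\end{thebibliography}

\end{document}
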